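\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\A}{\boldsymbol{A}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\section*{Exact Recorrupted-to-Recorrupted:\\ Optimal Self-Supervised Pairs Beyond the Exponential Family}
\end{center}

\begin{abstract}
Generalized Recorrupted-to-Recorrupted (GR2R) obtains an unbiased self-supervised loss by splitting a measurement from a natural exponential family into two independent copies. The variances $s$ and $v$ that it adds to the input and to the target satisfy $sv=\sigma^4$, where $\sigma^2$ is the noise variance. In this paper, we drop independence, keep the loss exactly unbiased for every network, and determine the best trade-off between $s$ and $v$. For every additive noise of finite variance, we find the whole trade-off up to universal constants and its exact limit as $s\to0$. The limit of $sv$ is the squared total variation of a signed L\'evy--Kolmogorov measure, and it equals $\sigma^4$ precisely for infinitely divisible noise. For signal-dependent noise, we turn every square-integrable Stein identity into exact pairs with $sv$ bounded. This covers Poisson--Gaussian noise, $K$-distributed speckle, and exponential families that are not infinitely divisible. For the last of these, the constant we obtain is again optimal.
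\end{abstract}

\section{Introduction}

Many imaging systems never produce a clean image, so their denoisers must be learned from noisy data. When the noise model is known, one can look for a loss that has the same expectation as the supervised loss, up to a constant. Two classes of such losses are available.

The first class descends from Stein's unbiased risk estimator (SURE)~\cite{stein}. It covers many noise models, but it needs derivatives or pixel-by-pixel finite differences of the network, which are approximated in practice~\cite{ramani}.

The second class recorrupts the measurement into an input and a target~\cite{moran,pang,oliveira1}. It needs one network evaluation and no smoothness. The main theorem of Monroy, Bacca and Tachella~\cite{gr2r} provides such pairs for the natural exponential family (NEF), and it remains the general statement in the recent survey~\cite{survey}. Other noise models are handled by matching a few moments~\cite{gr2r} or by learning the recorruption~\cite{l2r}. Neither guarantees an unbiased loss.

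This work extends the loss identity of the GR2R theorem beyond the NEF and adds matching lower bounds. Theorem~\ref{thm:add} gives the optimal variances for arbitrary additive noise. Theorem~\ref{thm:stein} replaces the NEF hypothesis by a Stein identity, which Poisson--Gaussian noise satisfies. Theorem~\ref{thm:nef} returns to the NEF, where it shows that the GR2R variances are attainable at small recorruption only for infinitely divisible families, and identifies the constant that replaces them. The lower bounds hold for all randomized recorruptions. What we give up is the independence of input and target, which the loss does not need.

\section{Related Work}

\paragraph{Supervised and Self-Supervised Learning.}
We assume that the noise is independent across pixels and recorrupt each pixel separately. We therefore work with a scalar signal $x$ and a measurement $y\sim p(y|x)$ of mean $x$ and variance $\sigma_x^2\in(0,\infty)$. We write $\E_x$ for the expectation given $x$.

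A \emph{pair} $(y_1,y_2)$ is drawn from a conditional distribution given $y$ that does not involve $x$, with $\E_xy_2^2<\infty$ for all $x$. It is \emph{exact} if
\begin{equation}\label{eq:exact}
\E_x\{y_2\,|\,y_1\}=x\qquad\text{for all }x.
\end{equation}
Expanding the square then gives, for whole images and every measurable $f$ with $f(\y_1)$ square integrable,
\begin{equation}\label{eq:loss}
\E_{\x}\|f(\y_1)-\y_2\|_2^2=\E_{\x}\|f(\y_1)-\x\|_2^2+\E_{\x}\|\y_2-\x\|_2^2 .
\end{equation}
Conversely, if the two losses differ by a constant for all bounded $f$, the cross term vanishes and \eqref{eq:exact} holds. This is the principle of Noise2Noise~\cite{n2n}. Ignatiadis and Sun~\cite{ign} also single out a conditional mean requirement of this type.

The \emph{input cost} and the \emph{target cost} of a pair are
\[
s_x=\E_x(y_1-y)^2,\qquad v_x=\E_x(y_2-y)^2 .
\]
A pair is \emph{centered} if $\E\{y_1|y\}=\E\{y_2|y\}=y$. Its components then have mean $x$ and variances $\sigma_x^2+s_x$ and $\sigma_x^2+v_x$.

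\paragraph{Generalized R2R and Data Thinning.}
Theorem~1 of~\cite{gr2r} writes an NEF measurement as $y=(1-\alpha)y_1+\alpha y_2$, with independent parts of mean $x$ and variances $\sigma_x^2/(1-\alpha)$ and $\sigma_x^2/\alpha$. With $t=\alpha/(1-\alpha)$, the costs are
\begin{equation}\label{eq:gr2r}
s_x=t\sigma_x^2,\qquad v_x=\sigma_x^2/t,\qquad s_xv_x=\sigma_x^4 .
\end{equation}
The construction needs the convolution powers of order $\alpha$ and $1-\alpha$ of $p(y|x)$. It is thus available for all $\alpha$ exactly when the family is infinitely divisible. Closely related splittings are the coupled bootstrap~\cite{oliveira1,oliveira2}, data thinning~\cite{neufeld,dharamshi} and data fission~\cite{leiner}.

\paragraph{Noisier2Noise.}
For any additive noise $y=x+\epsilon$, the pair $(y+\epsilon',y-\epsilon')$, with $\epsilon'$ an independent copy of $\epsilon$, is exact by symmetry~\cite{moran}. It doubles the variance of the input. Our concern is how far this cost can be reduced, and at what price.

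\paragraph{Stein Identities.}
SURE has analogues for exponential families~\cite{hudson}, infinitely divisible additive noise~\cite{averkamp}, Poisson--Gaussian noise~\cite{luisier} and other models~\cite{raphan}. Such losses arise as limits of recorruption losses~\cite{oliveira1,oliveira2,gr2r}. We go in the opposite direction, from a Stein identity to pairs that are exact before any limit is taken.

\paragraph{Quasi-Infinitely Divisible Distributions.}
These are the distributions whose L\'evy--Khintchine formula holds with a signed measure; see Lindner, Pan and Sato~\cite{lps}. The total variation of this measure, in Kolmogorov's normalization, will determine the optimal constants.

\section{Exact R2R}

We treat additive noise first, then signal-dependent noise. Table~\ref{tab:pairs} lists the simplest of the resulting pairs.

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c|c}
\toprule
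Model & Additive, $K\ge0$ & Additive, $K=K_+-K_-$ & Poisson--Gaussian\\
\midrule
$y_1$ & $y+\omega_+$ & $y+\omega_++\omega_-$ & $y+\tau\omega-\gamma(J-t)$\\
$y_2$ & $y-\omega_+/t$ & $y-(\omega_+-\omega_-)/t$ & $(y-\omega/\tau)\,J/t$\\
Costs & $s=t\sigma^2$, $v=\sigma^2/t$ & $s=t\|K\|$, $v=\|K\|/t$ & Proposition~\ref{prop:pg}\\
\bottomrule
\end{tabular}
\caption{\textbf{Summary of exact pairs}, for $t,\tau>0$. The measure $K$ satisfies \eqref{eq:kolm} for all $\xi$ and has Jordan parts $K_\pm$. The variables $\omega_\pm$ have characteristic functions \eqref{eq:kolm} with $tK_\pm$ in place of $K$. In the last column, $\omega$ has the law of the Gaussian readout noise and $J\sim\mathcal P(t)$. All are drawn independently.}
\label{tab:pairs}
\end{table}

\subsection{Arbitrary Additive Noise}

Let $y=x+\epsilon$ with $x\in\R$, where $\epsilon$ has mean zero, variance $\sigma^2$ and characteristic function $\varphi$. For $b\in(0,\infty]$, let $\kappa(b)$ be the infimum of the total variation $\|K\|$ over the finite signed measures $K$ on $\R$ such that
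\begin{equation}\label{eq:kolm}
\varphi(\xi)=\exp\int\frac{e^{i\xi u}-1-i\xi u}{u^2}\,K(du)\qquad\text{for all real }\xi\text{ with }|\xi|\le b.
\end{equation}
The integrand is $-\xi^2/2$ at $u=0$, and $\inf\emptyset=\infty$. By Lemma~\ref{lem:kappa}, $\kappa(b)\ge\sigma^2$, and $\kappa(\infty)=\sigma^2$ exactly when $\epsilon$ is infinitely divisible. For finite $b$, $\kappa(b)$ is finite exactly when $\varphi$ has no zero in $[-b,b]$.

The best target cost for an input budget $s$ is
\[
v^*(s)=\inf\Big\{\sup_xv_x:\ \text{exact pairs with }\sup_xs_x\le s\Big\}.
\]
The pairs here may depend on $y$ in any measurable way and need not be centered.

\begin{theorem}\label{thm:add}
For every additive noise of finite variance and every $s>0$,
\begin{align}
s\,v^*(s)&\ge\frac{(1-b^2s/2)^4}{(1+b^2s/2)^2}\,\kappa(b)^2&&\text{if }b^2s<2,\label{eq:lower}\\
v^*(s)&\le\frac{\kappa(b)^2}{s-\pi^2/b^2}&&\text{if }b^2s>\pi^2\ (b=\infty\text{ allowed}).\label{eq:upper}
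\end{align}
When finite, the upper bound is achieved by a centered pair. In particular,
\[
\tfrac1{36}\,\kappa\big(1/\sqrt s\big)^2\le s\,v^*(s)\le2\,\kappa\big(\pi\sqrt{2/s}\big)^2,
\qquad
\lim_{s\to0}s\,v^*(s)=\kappa(\infty)^2 .
\]
\end{theorem}

Appendix~\ref{app:proofs} contains the proof. Letting $b\to0$ in \eqref{eq:lower} gives $v^*(s)\ge\sigma^4/s$ for every noise. Equality holds for all $s$ if and only if the noise is infinitely divisible. In that case, the first pair of Table~\ref{tab:pairs} with $t=\alpha/(1-\alpha)$ has the decomposition $y=(1-\alpha)y_1+\alpha y_2$, the means, the variances and the loss identity of the GR2R theorem. Its exactness is the classical linearity of the mean of a L\'evy bridge~\cite{mansuy}. More generally, the GR2R rate $v^*(s)=O(1/s)$ as $s\to0$ holds if and only if \eqref{eq:kolm} holds on all of $\R$ with a finite signed measure.

\subsection{Beyond Additive Noise: Stein Identities}

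Let $C_b^1$ be the bounded functions with a bounded continuous derivative. Write $D_uF(y)=(F(y+u)-F(y))/u$ for $u\ne0$, and $D_0F=F'$. A noise model has a \emph{square-integrable Stein identity} if there are a finite positive measure $\rho$ on $\R$ and a measurable real function $k$, neither depending on $x$, such that for all $x$ and all $F\in C_b^1$,
\begin{equation}\label{eq:S}\tag{S}
\E_x\{(y-x)F(y)\}=\E_x\int k(y,u)\,D_uF(y)\,\rho(du),
\qquad \E_x\int k(y,u)^2\rho(du)<\infty .
\end{equation}
Gaussian noise has $\rho=\delta_0$ and $k=\sigma^2$. Poisson noise with gain $\gamma$ has $\rho=\delta_{-\gamma}$ and $k=\gamma y$. Gamma noise is treated in Section~\ref{sec:examples}. The function $k$ may change sign and needs no regularity.

\begin{theorem}\label{thm:stein}
Let $p(y|x)$ be any noise model satisfying \eqref{eq:S}.
\begin{enumerate}
\item[(a)] For every $t>0$ there is a centered exact pair with $s_x=t\rho(\R)$ and $v_x=t^{-1}\E_x\int k^2d\rho$.
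\item[(b)] Let $x$ follow any distribution, possibly a point mass, under which $\E\int k^2d\rho<\infty$. Put $\bar\kappa=\E\int|k|\,d\rho$. For every $\delta>0$ and all sufficiently small $t$, there is a centered pair, exact for all $x$, with
\[
\E(y_1-y)^2\le t(\bar\kappa+\delta),\qquad \E(y_2-y)^2\le(\bar\kappa+\delta)/t .
\]
\end{enumerate}
\end{theorem}

Both pairs are constructed in Appendix~\ref{app:proofs}. Taking $F(y)=n\tanh(y/n)$ in \eqref{eq:S} and letting $n\to\infty$ gives $\E_x\int k\,d\rho=\sigma_x^2$. Hence, whenever $k\ge0$, part (b) recovers the GR2R costs \eqref{eq:gr2r} to first order, with no exponential family assumption.

\subsection{Optimality in the Exponential Family}

Let $p(dy|x)=e^{\theta y}h(dy)/L(\theta)$, where $\theta$ ranges over an open interval $\Theta$ on which $L(\theta)=\int e^{\theta y}h(dy)$ is finite, and $x=L'(\theta)/L(\theta)$. Define $\kappa_x(b)$ by \eqref{eq:kolm}, with $\varphi$ the characteristic function of $y-x$ given $x$. Let $v_x^*(s)$ be the infimum of $v_x$ over the pairs that are exact for all signals and have $s_x\le s$.

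\begin{theorem}\label{thm:nef}
\begin{enumerate}
\item[(a)] For every NEF, every $x$ and $b^2s<2$, the quantity $s\,(v_x^*(s)+\sigma_x^2)$ is at least the right side of \eqref{eq:lower}, with $\kappa_x$ in place of $\kappa$. Hence $\liminf_{s\to0}s\,v_x^*(s)\ge\kappa_x(\infty)^2$.
\item[(b)] If the family is infinitely divisible or satisfies \eqref{eq:S}, then
\[
\lim_{s\to0}s\,v_x^*(s)=\kappa_x(\infty)^2<\infty .
\]
\item[(c)] Suppose that $y\in\{0,1,\dots\}$, that the masses $h(y)$ are positive with $h(y)^{1/y}\to1/R\in(0,\infty)$, and that $\Theta=(-\infty,\log R)$. Let $H(z)=\sum_yh(y)z^y$. If $H$ has a zero in $|z|<R$, then for some $x$ we have $v_x^*(s)=\infty$ for all small $s$. Otherwise \eqref{eq:S} holds, and
\[
\kappa_x(\infty)=\sum_{j\ge1}j|c_j|e^{\theta j},\qquad\text{where}\quad \frac{zH'(z)}{H(z)}=\sum_{j\ge1}c_jz^j .
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:proofs}. By (a), the GR2R pair is asymptotically optimal for infinitely divisible families. For any other NEF, no exact pair, independent or not, approaches $s_xv_x=\sigma_x^4$ as $s_x\to0$. Under \eqref{eq:S}, the pairs of Theorem~\ref{thm:stein}(b) approach the optimal constant.

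\subsection{Poisson--Gaussian Noise}

Let $y=\gamma N+\epsilon$ with $N\sim\mathcal P(x/\gamma)$ and $x>0$. The readout noise $\epsilon$ is independent of $N$, with mean zero and variance $\sigma^2\in(0,\infty)$. We define $v_x^*$ as above.

\begin{proposition}\label{prop:pg}
\begin{enumerate}
\item[(a)] Let $(w,g)$ be independent of $(N,\epsilon)$, with zero means, finite variances and $\E\{\epsilon-g\,|\,\epsilon+w\}=0$. Let $J\sim\mathcal P(t)$ be independent of all these variables. Then
\[
y_1=y+w-\gamma(J-t),\qquad y_2=(y-g)\,J/t
\]
is a centered exact pair, with $s_x=\E w^2+\gamma^2t$ and $v_x=\E g^2+(\E_xy^2+\E g^2)/t$.
\item[(b)] If $\epsilon$ is Gaussian, the model satisfies \eqref{eq:S}, and for every $x>0$,
\[
0<\liminf_{s\to0}s\,v_x^*(s)\le\limsup_{s\to0}s\,v_x^*(s)<\infty .
\]
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:proofs} for the proof. Part (a) applies to every readout distribution, since one can take $w=g=\epsilon'$ or a pair constructed for Theorem~\ref{thm:add}. For Gaussian readout, the choice $(w,g)=(\tau\omega,\omega/\tau)$ of~\cite{pang} gives the last column of Table~\ref{tab:pairs}. With $\tau^2=t\to0$, its target cost is of order $s^{-2}$. Part (b) shows that the optimal order is $s^{-1}$, and Theorem~\ref{thm:stein} attains it.

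\subsection{Other Losses and Test Time Inference}

By \eqref{eq:exact}, a loss that is affine in $\y_2$, with square-integrable coefficients depending on $\y_1$, keeps its expectation when $\y_2$ is replaced by $\x$. This includes the negative log-likelihood losses of~\cite{gr2r}. The input cost controls the gap between training and testing: if $f$ is $\Lambda$-Lipschitz, the root mean squared errors of $f(\y_1)$ and $f(\y)$ differ by at most $\Lambda(\sum_is_{x_i})^{1/2}$.

\section{Examples and Results}\label{sec:examples}

The following examples are analytical. We report no training experiments.

\subsection{Additive Noise}

\paragraph{Laplace and Log-Rayleigh Noise.}
Laplace, log-gamma and log-Rayleigh noise, which are treated approximately in~\cite{gr2r,l2r}, are infinitely divisible. Hence $v^*(s)=\sigma^4/s$. For Laplace noise of scale $a$, the variable $\omega_+$ in Table~\ref{tab:pairs} is the difference of two independent Gamma variables of shape $t$ and scale $a$.

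\paragraph{Impulse Noise.}
Let $\epsilon=\sigma_0Z+a(B-p)$, with $Z$ standard normal and $B$ an independent Bernoulli variable of mean $p<1/2$. Put $r=p/(1-p)$. Expanding $\log(1+re^{i\xi a})$, as in Cuppens' theorem~\cite[Theorem~3.1]{lps}, gives $K=\sigma_0^2\delta_0+a^2\sum_{j\ge1}(-1)^{j+1}jr^j\delta_{aj}$. Therefore
\[
\lim_{s\to0}s\,v^*(s)=\Big(\sigma_0^2+\frac{a^2p(1-p)}{(1-2p)^2}\Big)^2,
\qquad\text{whereas}\qquad \sigma^4=\big(\sigma_0^2+a^2p(1-p)\big)^2 .
\]

\paragraph{Noise with a Larger Cost.}
Let $\varphi$ be the convolution of $e^{-\xi^4}$ with itself, normalized by $\varphi(0)=1$. It is the characteristic function of a Schwartz density, and $0<\varphi(\xi)\le e^{-\xi^4/8}$. Since \eqref{eq:kolm} gives $|\log\varphi(b)|\le\kappa(b)b^2/2$, we obtain $1/(576s^3)\le v^*(s)<\infty$. If instead $\epsilon$ has an independent uniform component of width $\Delta$, then $\varphi(2\pi/\Delta)=0$, and $v^*(s)=\infty$ for $s<\Delta^2/(2\pi^2)$.

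\subsection{Gamma and $K$-Distributed Speckle}

Let $y=x\epsilon_1$ or $y=x\epsilon_1\epsilon_2$, with independent Gamma factors of mean one and shapes $\ell_i>1/2$. For an independent $B_i\sim\mathrm{Beta}(\ell_i,1)$, the Beta--Gamma relation gives $\E\{\epsilon_iF(\epsilon_iB_i)\}=\E F(\epsilon_i)$. Hence $x\E_xF(y)=\E_x\{yF(yB)\}$, with $B=B_1$ or $B=B_1B_2$.

The density $q$ of $B$ is in $L^2$. This is clear for $B_1$, and follows for $B_1B_2$ from Minkowski's inequality and $\E B_2^{-1/2}<\infty$. Substituting $u=y(B-1)$ gives \eqref{eq:S} with
\[
\rho(du)=\frac{du}{1+u^2},\qquad k(y,u)=|u|(1+u^2)\,q(1+u/y)\,\mathbf 1_{-y<u<0},
\]
since $\int k^2d\rho\le y^3(1+y^2)\|q\|_2^2$. As $k\ge0$, the $K$-distributed model $y=x\epsilon_1\epsilon_2$ has exact pairs with the GR2R costs to first order.

\subsection{A Count Family That Is Not Infinitely Divisible}

For $H(z)=(1+z)^2/(1-z)$, the coefficients $c_j$ alternate between $3$ and $-1$. With $z=e^\theta\in(0,1)$,
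\[
\kappa_x(\infty)=\frac{2z}{(1-z)^2}+\frac z{(1+z)^2}\;>\;\frac z{(1-z)^2}+\frac{2z}{(1+z)^2}=\sigma_x^2 .
\]
By Theorem~\ref{thm:nef}, the GR2R splitting does not exist for small $\alpha$. Exact pairs do exist at every level, and the optimal limit of $s_xv_x$ is less than $4\sigma_x^4$.

\section{Extension to General Inverse Problems}

Suppose that the entries of $\y$ are independent given $\x$ and follow one of the models above, with means $(\A\x)_i$. Recorrupting each entry and applying \eqref{eq:loss} to $\A f$ gives
\[
\E_{\x}\|\A f(\y_1)-\y_2\|_2^2=\E_{\x}\|\A(f(\y_1)-\x)\|_2^2+\mathrm{const}.
\]
The measurement consistency identity of~\cite{gr2r} therefore holds for all these noise models.

\section{Conclusions}

An unbiased recorruption loss requires neither independent pairs nor an exponential family. A square-integrable Stein identity is enough to obtain the GR2R rate. For all additive noise of finite variance, and for exponential families with such an identity, the best constant is $\kappa(\infty)^2$ in place of $\sigma^4$. Our optimality statements concern the costs $s$ and $v$, and we do not claim that these pairs are optimal for training a given network on finite data. For Poisson--Gaussian noise we determine the optimal order, and the optimal constant remains open.

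\appendix
\section{Proofs}\label{app:proofs}

By uniqueness of Fourier transforms, a pair is exact if and only if $\E_x\{(y_2-x)e^{i\xi y_1}\}=0$ for all $x$ and $\xi$.

\subsection*{Auxiliary Lemmas}

The first lemma is a form of the standard covariance identity for infinitely divisible variables~\cite{hps,averkamp}.

\begin{lemma}\label{lem:levy}
Let $\rho$ be a finite positive measure and $t>0$. There are mean-zero random variables $I(c)$, $c\in L^2(\rho)$, such that, with $\omega=tI(1)$ and for all $F\in C_b^1$,
\[
\E\omega^2=t\rho(\R),\qquad \E I(c)^2=\frac1t\int c^2d\rho,\qquad
\E\{I(c)F(\omega)\}=\int c(u)\,\E D_uF(\omega)\,\rho(du).
\]
\end{lemma}

\begin{proof}
Let $G\sim\mathcal N(0,t\rho(\{0\}))$. Let $P$ be an independent Poisson process on $\R\setminus\{0\}$ with intensity $\mu(du)=tu^{-2}\rho(du)$. Put
\[
I(c)=t^{-1}\Big(c(0)G+\int c(u)\,u\,(P-\mu)(du)\Big).
\]
The moments follow from the isometry for compensated Poisson integrals.

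Gaussian integration by parts gives $\E\{GF(\omega)\}=t\rho(\{0\})\E F'(\omega)$. For $a\in L^1(\mu)$, the Mecke equation~\cite[Theorem~4.1]{last} gives
\[
\E\Big\{F(\omega)\int a\,dP\Big\}=\int a(u)\,\E F(\omega+u)\,\mu(du).
\]
Taking $a(u)=uc(u)$ proves the last identity when $c$ vanishes on some set $\{0<|u|<r\}$. Such functions are dense in $L^2(\rho)$, and both sides are continuous in $c$.
\end{proof}

When $c=k(y,\cdot)$, the characteristic function of $(\omega,I(c))$ is measurable in $y$. These variables can therefore be drawn conditionally on $y$.

For finite $b$ and a function $F$ on $[-b,b]$, let $\|F\|_b$ be the infimum of $\|\mu\|$ over the complex measures with $F(\xi)=\int e^{i\xi u}\mu(du)$ on $[-b,b]$. The functions of finite norm form a Banach algebra under pointwise multiplication, with $\|1\|_b=1$. On $[-b,b]$, the Fourier series of the triangle wave reads
\[
\xi=\frac{8b}{\pi^2}\sum_{n\ge0}\frac{(-1)^n}{(2n+1)^2}\sin\frac{(2n+1)\pi\xi}{2b}.
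\]
Summing the absolute values of the coefficients gives the classical bound $\|\xi\|_b\le b$.

\begin{lemma}\label{lem:kappa}
The infimum defining $\kappa(b)$ is attained when finite, and $\sigma^2\le\kappa(b)\uparrow\kappa(\infty)$ as $b\to\infty$. We have $\kappa(\infty)=\sigma^2$ if and only if $\varphi$ is infinitely divisible. For finite $b$, $\kappa(b)<\infty$ if and only if $\varphi$ has no zero in $[-b,b]$, and then $\kappa(b)=\|(\log\varphi)''\|_b$.
\end{lemma}

\begin{proof}
The integrand of \eqref{eq:kolm} is continuous in $u$ and vanishes at infinity. So \eqref{eq:kolm} passes to weak-$*$ limits of bounded sequences of measures. Weak-$*$ compactness then gives the attainment and the limit.

Clearly \eqref{eq:kolm} excludes zeros. In their absence, let $\log\varphi$ be the continuous logarithm that vanishes at $0$. Its derivative also vanishes at $0$, so \eqref{eq:kolm} is equivalent to
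\[
-(\log\varphi)''(\xi)=\int e^{i\xi u}K(du),\qquad|\xi|\le b.
\]
At $\xi=0$ this gives $K(\R)=\sigma^2$. Hence $\|K\|\ge\sigma^2$, with equality exactly when $K\ge0$. By Kolmogorov's theorem~\cite{gk}, a mean-zero law of finite variance is infinitely divisible if and only if \eqref{eq:kolm} holds on $\R$ with $K\ge0$. The display also shows that $K$ is unique when $b=\infty$.

Since $\varphi(-\xi)=\overline{\varphi(\xi)}$, the real part of a complex solution $K$ is again a solution. Thus $\kappa(b)=\|(\log\varphi)''\|_b$ for finite $b$. Finally, $\varphi$, $\varphi'$ and $\varphi''$ have finite norm. Wiener's lemma~\cite{katz} states that a function of finite norm with no zero on $[-b,b]$ has a reciprocal of finite norm. So $(\log\varphi)''=\varphi''/\varphi-(\varphi'/\varphi)^2$ has finite norm.
\end{proof}

The next lemma gives the lower bound for both additive noise and the NEF.

\begin{lemma}\label{lem:lower}
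Let $w,g$ be real random variables with $\E w^2\le s$, $\E g^2\le v<\infty$ and
\begin{equation}\label{eq:key}
\varphi(\xi)\,\E\{ge^{i\xi w}\}=-i\varphi'(\xi)\,\E e^{i\xi w}\qquad\text{for all }\xi\in\R.
\end{equation}
If $\beta=b^2s/2<1$, then $\kappa(b)\le\sqrt{sv}\,(1+\beta)/(1-\beta)^2$.
\end{lemma}

\begin{proof}
Replacing $w$ by $w-\E w$ preserves the hypotheses, so assume $\E w=0$. Put $\nu(\xi)=\E e^{i\xi w}$ and $G(\xi)=\E\{ge^{i\xi w}\}$. Equation \eqref{eq:key} gives $G(0)=0$. By Taylor's formula,
\begin{align*}
1-\nu(\xi)&=\xi^2\int_0^1(1-a)\,\E\{w^2e^{ia\xi w}\}\,da,
&\nu'(\xi)&=-\xi\int_0^1\E\{w^2e^{ia\xi w}\}\,da,\\
G'(\xi)&=i\,\E\{gwe^{i\xi w}\},
&G(\xi)&=i\xi\int_0^1\E\{gwe^{ia\xi w}\}\,da .
\end{align*}
Using $\|\xi\|_b\le b$ and $\E|gw|\le\sqrt{sv}$, we get
\[
\|1-\nu\|_b\le\beta,\qquad\|\nu'\|_b\le bs,\qquad\|G'\|_b\le\sqrt{sv},\qquad\|G\|_b\le b\sqrt{sv}.
\]
The geometric series shows that $\nu$ has no zero in $[-b,b]$ and that $\|1/\nu\|_b\le1/(1-\beta)$. On this interval, \eqref{eq:key} is the linear equation $\varphi'=i(G/\nu)\varphi$ with $\varphi(0)=1$. So $\varphi$ has no zero there, and $(\log\varphi)'=iG/\nu$. By Lemma~\ref{lem:kappa},
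\[
\kappa(b)=\Big\|\frac{G'}\nu-\frac{G\nu'}{\nu^2}\Big\|_b
\le\sqrt{sv}\,\Big(\frac1{1-\beta}+\frac{2\beta}{(1-\beta)^2}\Big)
=\sqrt{sv}\,\frac{1+\beta}{(1-\beta)^2}.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:add}}

\begin{proof}
\emph{Lower bound.} Take an exact pair with $\sup_xs_x\le s$ and $\sup_xv_x\le v<\infty$. Put $w=y_1-y$ and $g=y-y_2$. We remove their dependence on $y$ by averaging over translations, as in the Hunt--Stein argument. Let $x$ be uniform on $[-T,T]$ and independent of $\epsilon$. Exactness at each $x$ gives
\begin{equation}\label{eq:avg}
\E\{(\epsilon-g)e^{i\xi(\epsilon+w)}\}=0 .
\end{equation}

The laws of $(\epsilon,x+\epsilon)$ and $(\epsilon,x)$ are within total variation distance $\E\min(1,|\epsilon|/2T)$, which tends to $0$ as $T\to\infty$. Apply the kernel $y\mapsto(w,g)$ to the second coordinate. It follows that the law of $(\epsilon,w,g)$ is within the same distance of a law under which $\epsilon$ is independent of $(w,g)$.

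The second moments of $(\epsilon,w,g)$ are bounded, so its law converges weakly along a sequence $T\to\infty$. In the limit, $\epsilon$ is independent of $(w,g)$, $\E w^2\le s$ and $\E g^2\le v$. Equation \eqref{eq:avg} persists by uniform integrability, and by independence it becomes \eqref{eq:key}. Lemma~\ref{lem:lower} gives \eqref{eq:lower}.

\emph{Upper bound.} Assume $\kappa(b)<\infty$ and let $K$ attain it. Apply Lemma~\ref{lem:levy} with
\[
\rho=|K|,\qquad c=dK/d|K|\in\{-1,1\},\qquad t=(s-\pi^2/b^2)/\kappa(b).
\]
If $b=\infty$, put $w_0=0$. Otherwise, following Bohman~\cite{bohman}, let $a(\xi)=\sqrt{2/b}\,\cos(\pi\xi/b)\mathbf 1_{|\xi|\le b/2}$, and let $w_0$ be an independent variable with density $|\hat a|^2/2\pi$. By Plancherel's theorem, this is an even probability density of variance $\int(a')^2=\pi^2/b^2$. Its characteristic function $a*a$ vanishes for $|\xi|\ge b$.

The pair $y_1=y+w_0+\omega$, $y_2=y-I(c)$ is centered. Its input cost is $s$, and its target cost is $\kappa(b)/t$, the right side of \eqref{eq:upper}. By Lemma~\ref{lem:levy},
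\[
\E_x\{(y_2-x)e^{i\xi(y_1-x)}\}
=\E e^{i\xi w_0}\;\E e^{i\xi\omega}\,\Big(-i\varphi'(\xi)-\varphi(\xi)\int\frac{e^{i\xi u}-1}{u}K(du)\Big).
\]
For $|\xi|<b$, the bracket vanishes by differentiating \eqref{eq:kolm}. For $|\xi|\ge b$, the first factor vanishes. So the pair is exact.

The two-sided bound follows from the choices $b^2s=1$ and $b^2s=2\pi^2$. For the limit, let $s\to0$ and then $b\to\infty$ in \eqref{eq:lower}, and take $b=\infty$ in \eqref{eq:upper}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:stein}}

\begin{proof}
Set $k(y,\cdot)=0$ wherever it is not in $L^2(\rho)$. This affects a null set for every $x$. To prove that a pair is exact, it suffices to show that for each $f\in C_b^1$, the function $F(y)=\E\{f(y_1)|y\}$ is in $C_b^1$ and
\begin{equation}\label{eq:transfer}
\E\{(y-y_2)f(y_1)\,|\,y\}=\int k(y,u)\,D_uF(y)\,\rho(du).
\end{equation}
Indeed, \eqref{eq:S} then gives $\E_x\{(y_2-x)f(y_1)\}=\E_x\{(y-x)F(y)\}-\E_x\int kD_uF\,d\rho=0$.

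(a) Take $y_1=y+\omega$ and $y_2=y-I(k(y,\cdot))$ from Lemma~\ref{lem:levy}. Then $F(y)=\E f(y+\omega)$ is in $C_b^1$. The lemma gives \eqref{eq:transfer}, the centering and the costs.

(b) We make the strength of the recorruption follow $|k(y,u)|$. A random walk that restarts after each jump keeps the pair exact.

\emph{Step 1: smooth rates.} Replacing $k(y,0)$ by $\rho(\{0\})k(y,0)$, we may assume $\rho(\{0\})=1$. This preserves the hypotheses and $\bar\kappa$.

For $a\in(0,1)$, let $j_a$ be $|k|$ clipped to $[a,1/a]$. We have $j_a\le1+|k|$ and $k^2/j_a\le|k|+k^2$, and both functions tend to $|k|$ as $a\to0$. For fixed $a$, $j_a$ is an almost everywhere limit, for the finite measure $\mathrm{law}(y)\otimes\rho$, of functions $j\in a+C_c^\infty(\R^2)$ with values in $[a,1/a]$.

For $r>0$, put $A_1=\{0<|u|\le r\}$, $A_2=\{|u|>r\}$ and $U=\{0\}\cup A_2$. By dominated convergence, we can fix $a$, then $j$, then $r$, so that
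\begin{equation}\label{eq:choice}
\rho(A_1)+\E\int_Uj\,d\rho<\bar\kappa+\delta,\qquad
\E\int_{A_1}k^2d\rho+\E\int_U\frac{k^2}j\,d\rho<\bar\kappa+\delta .
\end{equation}
From now on, $C$ and the constants in $O(\cdot)$ depend only on $\rho,a,j,r$. We take $t\le1$ so small that $q=ta^{-1}\int_{A_2}u^{-2}d\rho\le1/2$.

\emph{Step 2: the walk.} Define
\[
\lambda(z)=\int_{A_2}\frac{j(z,u)}{u^2}\rho(du),\qquad
m(z)=z-\frac{t}{1-t\lambda(z)}\int_{A_2}\frac{j(z,u)}u\rho(du).
\]
Then $t\lambda\le q$, $m(z)=z+O(t)$ and $m'(z)=1+O(t)$. From a state $z$, the walk jumps to $z+u$, $u\in A_2$, with probability $tj(z,u)u^{-2}\rho(du)$. With the remaining probability $1-t\lambda(z)$, it stops and outputs
\[
Y=m(z)+\sqrt{tj(z,0)}\,Z,
\]
where $Z$ is an independent standard normal variable.

Write $\E^z$ for the expectation when the walk starts at $z$. Let $u_1,\dots,u_M$ be its jumps and $z_n=z+u_1+\dots+u_n$. The event $M\ge n$ has probability at most $q^n$. By the choice of $m$, one step from $z$, whether a jump or the output, has mean zero. Its second moment is $t\int_Uj(z,u)\rho(du)+O(t^2)$. The steps are martingale differences, and those after the first contribute at most $Ct\sum_{n\ge1}q^n=O(t^2)$ to the variance. Hence
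\begin{equation}\label{eq:walk}
\E^zY=z,\qquad \E^z(Y-z)^2=t\int_Uj(z,u)\rho(du)+O(t^2).
\end{equation}

\emph{Step 3: the weights.} Let $F_0(z)=\E^zf(Y)$. Summing over the number of jumps,
\[
F_0(z)=\sum_{n\ge0}\int_{A_2^n}\Big(\prod_{l=1}^n\frac{tj(z_{l-1},u_l)}{u_l^2}\Big)\big(1-t\lambda(z_n)\big)\,
\E f\big(m(z_n)+\sqrt{tj(z_n,0)}\,Z\big)\,d\rho^{\otimes n}.
\]
The $n$th term is continuously differentiable. For fixed $t$ and $f$, it and its derivative are bounded by a multiple of $(n+1)q^n$. Thus $F_0\in C_b^1$, and we can differentiate term by term. In the last factor we differentiate the Gaussian density, as in the likelihood ratio method~\cite{glynn}. This gives $F_0'(z)=\E^z\{Sf(Y)\}$, where
\[
S=\sum_{l=1}^M\frac{\partial_zj}{j}(z_{l-1},u_l)-\frac{t\lambda'(z_M)}{1-t\lambda(z_M)}
+\frac{m'(z_M)Z}{\sqrt{tj(z_M,0)}}+\frac{\partial_zj}{2j}(z_M,0)\,(Z^2-1).
\]
In particular, $S=Z/\sqrt{tj(z_M,0)}+S_0$ with $|S_0|\le C(1+M+Z^2)$, so that $\E^zS_0^2\le C$.

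For $c\in L^2(\rho)$, put
\[
B(c)=\frac{c(u_1)u_1}{tj(z,u_1)}\mathbf 1_{M\ge1}-\int_{A_2}\frac{c(u)}u\rho(du),\qquad W(c)=c(0)S+B(c).
\]
After a first jump $u$, the walk restarts from $z+u$. Hence $\E^z\{B(c)f(Y)\}=\int_{A_2}c\,D_uF_0(z)\,d\rho$, and
\begin{equation}\label{eq:weight}
\E^z\{W(c)f(Y)\}=\int_Uc(u)\,D_uF_0(z)\,\rho(du).
\end{equation}

Taking $f=1$ shows that $B(c)$ and $W(c)$ have mean zero. Therefore $\E^zB(c)^2$ is at most the second moment of its first term, which is $t^{-1}\int_{A_2}c^2/j(z,\cdot)\,d\rho$. The term $Z/\sqrt{tj(z_M,0)}$ is orthogonal to $B(c)$, since $Z$ is independent of the jumps. Its second moment is $t^{-1}(1/j(z,0)+O(t))$. Bounding the terms with $S_0$ by the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:wvar}
t\,\E^zW(c)^2\le\int_U\frac{c(u)^2}{j(z,u)}\rho(du)+C\sqrt t\int c^2d\rho .
\end{equation}

\emph{Step 4: the pair.} Given $y$, let $c=k(y,\cdot)$. Draw $(\omega,I(c))$ from Lemma~\ref{lem:levy} for the restriction of $\rho$ to $A_1$. Run the walk from $z=y+\omega$ with fresh randomness, and put
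\[
y_1=Y,\qquad y_2=y-I(c)-W(c).
\]
Then $F(y)=\E F_0(y+\omega)$ is in $C_b^1$. Lemma~\ref{lem:levy}, applied to $F_0(y+\cdot)$, gives the part of \eqref{eq:transfer} over $A_1$. Averaging \eqref{eq:weight} over $\omega$ gives the part over $U$. By \eqref{eq:wvar} and \eqref{eq:S}, $\E_xy_2^2<\infty$ for all $x$. So the pair is exact.

Given $(y,\omega,I(c))$, both $Y-z$ and $W(c)$ have mean zero. Hence the pair is centered, and the second moments of the two stages add. The functions $j$ and $1/j$ are uniformly Lipschitz in $z$, and $\E\{|\omega|\,|\,y\}=O(\sqrt t)$. By \eqref{eq:walk} and \eqref{eq:wvar}, the upper limits of $t^{-1}\E(y_1-y)^2$ and $t\,\E(y_2-y)^2$ as $t\to0$ are at most the two left sides in \eqref{eq:choice}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:nef}}

\begin{proof}
Suppose that $B$ is bounded, that $A(y)$ is integrable for all $x$, and that $\E_xA(y)=x\,\E_xB(y)$ for all $x$. Then
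\[
L(\zeta)\int e^{\zeta y}A(y)\,h(dy)=L'(\zeta)\int e^{\zeta y}B(y)\,h(dy)
\]
for $\zeta\in\Theta$. Both sides are holomorphic on $\Theta+i\R$, so they agree there. Take $\zeta=\theta+i\xi$ and use $L(\theta+i\xi)=L(\theta)e^{i\xi x}\varphi(\xi)$. This gives
\begin{equation}\label{eq:cont}
\varphi(\xi)\,\E_x\{(A(y)-xB(y))e^{i\xi y}\}=-i\varphi'(\xi)\,\E_x\{B(y)e^{i\xi y}\}.
\end{equation}

(a) Take an exact pair and fix $\xi$. The functions $A(y)=\E\{y_2e^{-i\xi y_1}|y\}$ and $B(y)=\E\{e^{-i\xi y_1}|y\}$ satisfy the assumptions above. For them, \eqref{eq:cont} is \eqref{eq:key} with $w=y-y_1$ and $g=y_2-x$.

Since $\E_x(y_2-y)=0$ for all $x$, uniqueness of Laplace transforms gives $\E\{y_2|y\}=y$. Hence $\E_xg^2=v_x+\sigma_x^2$. Lemmas~\ref{lem:lower} and~\ref{lem:kappa} give the two claims.

(b) In the infinitely divisible case, $\kappa_x(\infty)=\sigma_x^2$, and \eqref{eq:gr2r} matches (a).

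Under \eqref{eq:S}, Theorem~\ref{thm:stein}(b) gives $\limsup_{s\to0}s\,v_x^*(s)\le(\E_x\int|k|\,d\rho)^2$. By (a), there is a finite signed measure $K$ satisfying \eqref{eq:kolm} on $\R$. It remains to prove that $\E_x\int|k|\,d\rho=\|K\|$.

Put $\Phi(\xi)=\E_xe^{i\xi y}$ and $m=-i\varphi'/\varphi$, so that $m'(\xi)=i\int e^{i\xi u}K(du)$. By \eqref{eq:S}, we can apply \eqref{eq:cont} to $B(y)=e^{i\eta y}$ and $A(y)=yB(y)-\int k\,D_uB(y)\,d\rho$. With $\xi=\lambda-\eta$, the result is
\[
\E_x\Big\{e^{i\lambda y}\int k(y,u)\frac{e^{i\eta u}-1}u\rho(du)\Big\}=\Phi(\lambda)\big(m(\lambda)-m(\lambda-\eta)\big).
\]
Differentiating in $\eta$ gives
\[
\E_x\int e^{i\lambda y+i\eta u}k(y,u)\,\rho(du)=\E_x\int e^{i\lambda(y+u)-i\eta u}K(du).
\]
So $p(dy|x)k(y,u)\rho(du)$ is the image of $p(dy|x)K(du)$ under the bijection $(y,u)\mapsto(y+u,-u)$. The two measures thus have the same total variation.

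(c) A zero $z_0$ of $H$ is nonzero, since $h(0)>0$. At $e^\theta=|z_0|$ it gives a real zero of $\varphi$. Then $\kappa_x(b)=\infty$ for some finite $b$, and (a) applies.

If $H$ has no zero, $\sum c_jz^j$ converges absolutely for $|z|<R$, and $x=\sum c_je^{\theta j}$. Put $a_j(y)=c_jh(y-j)/h(y)$ for $1\le j\le y$, and $a_j(y)=0$ otherwise. Comparing coefficients in $zH'=H\sum c_jz^j$ gives $y=\sum_ja_j(y)$. A shift of the summation index gives $x\E_xF(y)=\E_x\sum_ja_j(y)F(y-j)$. Hence the identity in \eqref{eq:S} holds with
\[
\rho=\sum_{j\ge1}j^{-2}\delta_{-j},\qquad k(y,-j)=j^3a_j(y).
\]
For every $\delta>0$, we have $|c_j|\le C_\delta R^{-j}e^{\delta j}$ and $h(y-j)/h(y)\le C_\delta R^je^{2\delta y}$. So $|k|\le C_\delta^2y^3e^{3\delta y}$, which is square integrable once $\theta+6\delta<\log R$.

Finally, $\log\varphi(\xi)=\sum_jj^{-1}c_je^{\theta j}(e^{i\xi j}-1-i\xi j)$. Therefore $K=\sum_jjc_je^{\theta j}\delta_j$.
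\end{proof}

\subsection*{Proof of Proposition~\ref{prop:pg}}

\begin{proof}
A variable $J\sim\mathcal P(t)$ satisfies $\E\{JF(J)\}=t\,\E F(J+1)$.

(a) For bounded $f$,
\[
\E_x\{y_2f(y_1)\}=\E_x\{(y-g)f(y_1-\gamma)\}=\E_x\{\gamma Nf(y_1-\gamma)\}=x\,\E_xf(y_1).
\]
The first equality is the Poisson identity for $J$. The second uses $\E\{\epsilon-g\,|\,\epsilon+w,N,J\}=0$. The third is the Poisson identity for $N$. The centering and the costs follow from independence and $y_2-y=(y-g)(J/t-1)-g$.

(b) By rescaling, assume $\gamma=1$. Choose a real even $\chi\in C_c^\infty(\R)$ with $\sum_{l\in\mathbb Z}\chi(\xi+2\pi l)=1$, and put
\[
c(y)=\frac1{2\pi}\int\chi(\xi)\,e^{\sigma^2\xi^2/2}e^{i\xi y}\,d\xi .
\]
This is a real Schwartz function. For integers $l$, it satisfies $\E c(l+\epsilon)=\frac1{2\pi}\int\chi(\xi)e^{i\xi l}d\xi=\mathbf 1_{l=0}$.

Let $n$ be the density of $\epsilon$. For $j\in\mathbb Z$, put $r_j(z)=z\,n(z-j)-j\,n(z+1-j)$. Then $\int r_j=0$ and $|r_j(z)|\le C(1+|j|)(1+|z-j|)^{-4}$. The Poisson identity, followed by the property of $c$, gives
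\[
\E_x\{(y-x)F(y)\}=\E_x\int F\,r_N=\E_x\sum_{j\in\mathbb Z}c(y-j)\int F\,r_j
=\E_x\int r(y,u)\big(F(y+u)-F(y)\big)\,du,
\]
where $r(y,u)=\sum_jc(y-j)r_j(y+u)$. All sums and integrals converge absolutely. Indeed,
\[
|r_j(y+u)|\le C(1+|y|)(1+|y-j|)^5(1+|u|)^{-4},
\]
and $c$ decays rapidly, so $|r(y,u)|\le C(1+|y|)(1+|u|)^{-4}$. Thus \eqref{eq:S} holds with $\rho(du)=(1+|u|)^{-3}du$ and $k=u(1+|u|)^3r$, for which $|k|\le C(1+|y|)$. Theorem~\ref{thm:stein} gives the upper bound.

For the lower bound, fix $x>0$ and let $T(y)=\E_x\{N|y\}$, defined for all real $y$ by Bayes' formula. Its derivative is the posterior variance of $N$ divided by $\sigma^2$. The posterior weights are proportional to $x^le^{-(y-l)^2/2\sigma^2}/l!$, so the second differences of their logarithm are at most $-1/\sigma^2$. The weight at distance $d$ from a mode is therefore at most $e^{-d(d-1)/2\sigma^2}$. Hence the posterior variance is bounded in $y$, and $T$ has a finite Lipschitz constant $\Lambda$.

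Take an exact pair with $s_x\le s$. Its target is unbiased for every positive signal, so comparing power series gives $\E\{y_2|N\}=N$. Also, $y_2$ is independent of $N$ given $y$. Using these two facts and then exactness,
\[
x=\E_x\{(y_2-x)N\}=\E_x\{(y_2-x)T(y)\}=\E_x\{(y_2-x)(T(y)-T(y_1))\}\le\Lambda\sqrt{2s\,(v_x+\sigma_x^2)}.
\]
It follows that $\liminf_{s\to0}s\,v_x^*(s)\ge x^2/(2\Lambda^2)>0$.
\end{proof}

\end{document}
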